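\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\Ux}{\mathcal U_x}

\begin{document}

\title[Discrete dynamic programming with state constraints]{Orders of convergence for discrete dynamic programming with state constraints, with and without inward pointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Euler approximation, with step $h$, of the value function $v$ of an infinite horizon problem with Lipschitz data and a bounded state constraint. Alla, Falcone and Saluzzi obtained uniform convergence, with no rate, for convex constraints with an inward pointing condition and a discount $\lambda$ larger than the Lipschitz constant $L_f$ of the dynamics. Keeping inward pointing, we remove convexity and the restriction on $\lambda$, and we bound the error by the modulus of continuity of $v$. The order is always positive, and it is one when $v$ is Lipschitz. For convex constraints it is at least $\min\{1,\lambda/\Lambda\}$, up to a logarithm at $\lambda=\Lambda$. Here $\Lambda=L_f(1+D_f/\gamma)$, where $D_f$ is the largest diameter of the velocity sets and $\gamma$ is the inward speed in a boundary layer. This bound is attained when the state space carries the maximum norm.

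We then drop inward pointing and assume only that the continuous and the discrete problem are feasible from every point. At each initial point, and for almost every level of a Lipschitz constraint function, the error is $O(h^{\lambda/(\lambda+L_f)})$, and this exponent is optimal. For a finite horizon and finitely many controls, the tree structure algorithm with pruning tolerance $h^2$ has order one at almost every feasible level.
\end{abstract}

\maketitle

\section{Introduction}

We are interested in the accuracy of discrete dynamic programming when the state is confined to a bounded region. The state obeys
\begin{equation}\label{dyn}
\dot y(t)=f(y(t),u(t)),\qquad y(0)=x,
\end{equation}
where $u$ is measurable with values in a compact set $U$. Given a bounded open set $\Omega\subset\R^d$, let $\Ux$ consist of the controls for which $y(t)\in\cO$ for all $t\ge0$. The \emph{value function} with discount $\lambda>0$ is
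\[
v(x)=\inf_{u\in\Ux}\int_0^\infty e^{-\lambda t}\ell(y(t),u(t))\,dt .
\]
For a time step $h$, put $\beta=1-\lambda h$ and $U_h(x)=\{u\in U: x+hf(x,u)\in\Omega\}$. The approximation $v_h$ is the bounded solution of
\begin{equation}\label{HJBh}
v_h(x)=\inf_{u\in U_h(x)}\{\beta v_h(x+hf(x,u))+h\ell(x,u)\}.
\end{equation}
The main theorem of Alla, Falcone and Saluzzi \cite[Theorem 3.2]{AFS} states that $v_h\to v$ uniformly on $\cO$ under three conditions: $\Omega$ is convex, some velocity points strictly inward at each boundary point, and $\lambda$ exceeds the Lipschitz constant $L_f$ of $f$. It gives no rate, and it leaves aside the nonconvex constraints used in the experiments of that paper.

The inward pointing condition is due to Soner \cite{So}. Its consequences for the regularity of $v$ and for the approximation of trajectories by admissible ones are studied in \cite{LT,IK,BFV,BF}. Without constraints, the classical error bound for Lipschitz data and $\lambda>L_f$ is $O(h^{1/2})$, and it becomes $O(h)$ under semiconcavity assumptions \cite{CDI,BCD}. Other first order results for unconstrained problems can be found in \cite{Sa,SAF,dFN,AM}.

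For the constrained infinite horizon problem, a priori estimates go back to Camilli and Falcone \cite{CF}. The first order results with constraints that we know of use additional structure: convex velocity sets and smooth constraints on a finite horizon \cite{BCL}, a coercivity condition \cite{DH}, or the eikonal form of the minimum time problem \cite{AL}. A penalized finite difference method on $C^2$ domains is analyzed in \cite{KJK}. When inward pointing fails, convergence is usually recovered by modifying the scheme \cite{CQS,Ri}. Rieger \cite[Section 8]{Ri} asks for conditions, much weaker than inward pointing, under which an Euler-type scheme still has a rate.

Our results concern the unmodified scheme \eqref{HJBh}, with $f$ and $\ell$ merely Lipschitz in the state and with any $\lambda>0$. The velocity sets need not be convex, so $U$ may be finite.

\begin{enumerate}
\item Under inward pointing, with $\Omega$ possibly nonconvex and nonsmooth, $\|v_h-v\|_\infty\le C(h+\omega(Ah))$, where $\omega$ is the modulus of continuity of $v$ and $A,C$ are constants. The order is always positive, and it is one if $v$ is Lipschitz (Theorem \ref{main}). This contains the theorem of \cite{AFS}.
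\item If moreover $\Omega$ is convex, the error is $O(h)$, $O(h|\log h|)$ or $O(h^{\lambda/\Lambda})$ according as $\lambda$ is above, at or below $\Lambda=L_f(1+D_f/\gamma)$ (Theorem \ref{convex}). Here $D_f$ is the largest diameter of the sets $f(x,U)$ and $\gamma$ is the inward speed in a layer of width $\gamma/L_f$. For the maximum norm all three bounds are attained. Under the hypotheses of \cite{AFS} the order can be arbitrarily small (Proposition \ref{ex1}).
\item Let $\Omega=\{\varphi<r\}$ with $\varphi$ Lipschitz and coercive. Instead of inward pointing, assume only that both problems are feasible from every point of $\Omega$. Then, at each $x$, the error is $O(h^{\lambda/(\lambda+L_f)})$ for almost every such $r$ (Theorem \ref{generic}). The exponent is optimal (Proposition \ref{ex2}). This answers Rieger's question for value functions and almost every level.
\end{enumerate}

To our knowledge the exponents in (2) and (3) are new. We borrow three ideas. Controls are rounded with a selection theorem of B\'ar\'any and Grinberg \cite{BG}. Admissibility is restored by an inward push followed by a delayed control, as in \cite{So,BFV}. Finally, a value is monotone in the constraint level and hence stable at almost every level, as observed by Clarke \cite{Cl} in nonlinear programming.

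Section 2 contains the assumptions and the basic lemmas. Section 3 proves (1) and (2), and Section 4 proves (3). Section 5 treats the tree structure algorithm on a finite horizon. The lower bounds are in Section 6.

\section{The infinite horizon problem with state constraints}

We fix a norm $|\cdot|$ on $\R^d$, with closed unit ball $B$. The \emph{assumptions} are the following.

\smallskip\noindent
\emph{A0.} $\Omega\subset\R^d$ is nonempty, bounded and open.\\
\emph{A1.} $U\subset\R^m$ is nonempty and compact.\\
\emph{A2.} $f:\R^d\times U\to\R^d$ is continuous and $L_f$-Lipschitz in $x$, with $L_f>0$.\\
\emph{A3.} $\ell:\R^d\times U\to\R$ is continuous and $L_\ell$-Lipschitz in $x$.\\
\emph{A4.} For each $x\in\partial\Omega$ there are $u\in U$ and $\varepsilon>0$ such that $y+t\xi\in\Omega$ whenever $y\in\cO\cap(x+\varepsilon B)$, $\xi\in f(x,u)+\varepsilon B$ and $0<t\le\varepsilon$.

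\smallskip
Assumption A4 will not be used in Sections 4 and 5. We denote by $M_f,M_\ell>0$ bounds for $|f|,|\ell|$ on $\cO\times U$. The letters $C,c$ stand for positive constants independent of $h$, and always $h\le\min\{1,1/(2\lambda)\}$.

\begin{rmk}
For a $C^1$ domain, A4 is Soner's condition. For a Lipschitz domain, it asks for a velocity interior to the Clarke tangent cone. For convex $\Omega$, the tangent cone $T_{\cO}(x)$ satisfies
\begin{equation}\label{cone}
\operatorname{int}T_{\cO}(x)=\bigcup_{t>0}t^{-1}(\Omega-x),
\end{equation}
and A4 is equivalent to the condition $f(x,U)\cap\operatorname{int}T_{\cO}(x)\neq\emptyset$ of \cite{AFS}. Indeed, if $x+t_0f(x,u)\in\Omega$, then $y+t_0\xi\in\Omega$ for $(y,\xi)$ near $(x,f(x,u))$. For $y\in\cO$, convexity then gives $y+t\xi\in\Omega$ for $0<t\le t_0$. The converse is immediate.
\end{rmk}

\subsection{The time-discrete scheme}
A \emph{process} is a pair $(y,u)$ of one of three types.
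\begin{itemize}
\item It is \emph{continuous} if it solves \eqref{dyn}.
\item It is \emph{discrete} if $(y,u)=(y_n,u_n)$ on $[nh,(n+1)h)$ and $y_{n+1}=y_n+hf(y_n,u_n)$.
\item It is \emph{mixed} if it solves \eqref{dyn} with a control $u=(u',u'',\nu)$ in $U\times U\times[0,1]$, where $f(x,u):=(1-\nu)f(x,u')+\nu f(x,u'')$ and $\ell(x,u)$ is defined likewise.
\end{itemize}
A process is \emph{admissible} if it stays in $\cO$ and, in the discrete case, $y_n\in\Omega$ for $n\ge1$. Its cost up to time $S$ is
\[
J_S(y,u)=\int_0^S\pi(t)\,\ell(y(t),u(t))\,dt,
\]
where $\pi(t)=\beta^{\lfloor t/h\rfloor}$ for a discrete process and $\pi(t)=e^{-\lambda t}$ otherwise. Both weights have integral $1/\lambda$. Both lie below $e^{-\lambda h\lfloor t/h\rfloor}$, whose integral is at most $1/\lambda+h$. Hence
\begin{equation}\label{weights}
\int_0^\infty|\pi(t)-e^{-\lambda t}|\,dt\le2h .
\end{equation}
Also $|\pi(S)-e^{-\lambda S}|\le\lambda^2Sh$ for $S\in h\N$.

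The infima of $J_\infty$ over admissible processes of the three types starting at $x$ are $v(x)$, $v_h(x)$ and $\hat v(x)$. Suppose that admissible processes start from every point. Then each $V\in\{v,v_h,\hat v\}$ is bounded by $M_\ell/\lambda$ and satisfies the Dynamic Programming Principle (see \cite{BCD})
\begin{equation}\label{DPP}
V(x)=\inf\{J_S(y,u)+\pi(S)V(y(S))\}.
\end{equation}
The infimum is over processes of the corresponding type that start at $x$ and are admissible on $[0,S]$, with $S\in h\N$ in the discrete case. For $S=h$ this gives \eqref{HJBh}, whose bounded solution is unique by contraction.

\begin{lem}\label{push}
Assume A0--A4. There are $\rho\in(0,1]$, $\theta_0\in(0,\rho]$ and controls $u_x\in U$, for $x\in\cO$, such that
\begin{equation}\label{wedge}
y+t\xi\in\Omega\quad\text{if}\quad y\in\cO\cap(x+\rho B),\quad\xi\in f(x,u_x)+\rho B,\quad 0<t\le\rho .
\end{equation}
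Moreover, let $0<\theta\le\theta_0$ and $x'\in\cO\cap(x+\theta B)$. Let $z$ be the continuous trajectory, or the discrete one if $\theta\in h\N$, that starts at $x'$ with the constant control $u_x$. Then $z$ is admissible on $[0,\theta]$, and $x''=z(\theta)$ satisfies
\begin{equation}\label{pushed}
|x''-x'|\le2M_f\theta,\qquad|x''-x'-\theta f(x,u_x)|\le\rho\theta/4 .
\end{equation}
In particular admissible processes start from every point when $h\le\theta_0$. For the value function $V\in\{v,v_h\}$ corresponding to $z$ we have
\begin{equation}\label{pushcost}
V(x')\le V(x'')+2M_\ell\theta .
\end{equation}
\end{lem}

\begin{proof}
The property in A4 holds trivially at interior points. Cover $\cO$ by finitely many open balls with centres $x_i$ and radii $\varepsilon_i/(2+2L_f)$, where $(u_i,\varepsilon_i)$ is given by A4 at $x_i$. Then \eqref{wedge} holds with $\rho=\min\{1,\min_i\varepsilon_i/2\}$, taking for $u_x$ the control of a ball that contains $x$.

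Let $\theta_0=\min\{\rho,\rho/(4L_f(1+2M_f))\}$. Gronwall's lemma gives
\[
|z(t)-x'|\le M_f(e^{L_ft}-1)/L_f\le2M_ft\qquad(t\le\theta).
\]
Therefore $|f(z(t),u_x)-f(x,u_x)|\le L_f(1+2M_f)\theta\le\rho/4$. So for $0<t\le\theta$, with $t\in h\N$ in the discrete case, $z(t)=x'+t\xi$ with $|\xi-f(x,u_x)|\le\rho/4$. This proves \eqref{pushed}, and admissibility follows from \eqref{wedge}. Repeating the construction with $x'=x$ gives admissible processes on $[0,\infty)$. Finally, \eqref{pushcost} follows from \eqref{DPP} and $0\le1-\pi(\theta)\le\lambda\theta$.
\end{proof}

\subsection{Following a given process}
The next lemma is from \cite{BG}. We recall its short proof.

\begin{lem}\label{BG}
Let $Z_0,\dots,Z_{N-1}$ be subsets of the unit ball of a $k$-dimensional normed space, and let $g_n\in\operatorname{co}Z_n$. There are $p_n\in Z_n$ such that $\|\sum_{n<j}(p_n-g_n)\|\le2k$ for all $j\le N$.
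\end{lem}

\begin{proof}
We may assume that the $Z_n$ are finite. By induction on $j$ we construct probability vectors $\mu^j_n$ on $Z_n$, for $n<j$, with three properties: their barycentres add up to $\sum_{n<j}g_n$, at most $k$ of them are not Dirac masses, and a Dirac mass is never changed later.

To pass from $j$ to $j+1$, keep the Dirac masses fixed. The other vectors and the one with index $j$, say $q$ vectors in all, range over a nonempty polytope given by nonnegativity and $q+k$ linear equations. A vertex has at most $q+k$ nonzero coordinates, so at most $k$ of its $q$ vectors are not Dirac masses. This completes the induction.

Choose $p_n$ in the support of $\mu_n^N$. Then $\sum_{n<j}(p_n-g_n)$ is the sum of the differences between $p_n$ and the barycentre of $\mu_n^j$. At most $k$ of these are nonzero, and each has norm at most $2$.
\end{proof}

\begin{lem}\label{track}
Assume A1--A3. Let $M_f,M_\ell$ bound $|f|,|\ell|$ on $K\times U$, with $K$ compact, and put $c_0=(2d+7)M_f$. Let $S\in h\N$, and let $(y,u)$ be a process of any type with $y(0)=x$ and $y([0,S])\subset K$. There is a $U$-valued control $w$, constant on each $[nh,(n+1)h)$, with the following property. For every $x'\in\R^d$, both the continuous and the discrete trajectory $z$ with control $w$ and $z(0)=x'$ satisfy
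\begin{gather}
|z(t)-y(t)-(x'-x)|\le c_0he^{L_ft}+(e^{L_ft}-1)|x'-x|\qquad(t\le S),\label{tr1}\\
|J_S(z,w)-J_S(y,u)|\le C\big(h+\sup\nolimits_{[0,S]}|z-y|\big).\label{tr2}
\end{gather}
The constant $C$ depends only on $d,\lambda,L_\ell,M_f,M_\ell$. For $\lambda=0$ the same holds with $C$ depending also on $S$.
\end{lem}

\begin{proof}
Put $F=(f,\ell)$ and give $\R^{d+1}$ the norm $\max\{|\xi|/M_f,|s|/M_\ell\}$. Apply Lemma \ref{BG} to
\[
Z_n=F(y(nh),U),\qquad g_n=\frac1h\int_{nh}^{(n+1)h}F(y(nh),u(s))\,ds ,
\]
and write $p_n=F(y(nh),w_n)$. This defines $w$. On each step $|y(s)-y(nh)|\le M_fh$. Allowing for an incomplete last step, we get for $t\le S$
\begin{align*}
\Big|\int_0^t[f(y,w)-f(y,u)]\,ds\Big|&\le M_fh\,(2d+4+2L_ft),\\
|G(t)|&\le h\,\big((2d+4)M_\ell+2L_\ell M_ft\big),
\end{align*}
where $G(t)=\int_0^t[\ell(y,w)-\ell(y,u)]\,ds$.

Let $t'=t$ if $z$ is continuous and $t'=h\lfloor t/h\rfloor$ if it is discrete. Then $z(t)=x'+\int_0^{t'}f(z,w)$, while $y(t)$ is within $M_fh$ of $x+\int_0^{t'}f(y,u)$. So the left side $\eta(t)$ of \eqref{tr1} satisfies
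\[
\eta(t)\le M_fh\,(2d+5+2L_ft)+L_f\int_0^t(\eta(s)+|x'-x|)\,ds,
\]
and Gronwall's lemma gives \eqref{tr1}.

In the difference of the costs, replace $\ell(z,w)$ by $\ell(y,w)$, at a price $\lambda^{-1}L_\ell\sup|z-y|$. Then replace both weights by $e^{-\lambda t}$, at a price $4M_\ell h$ by \eqref{weights}. What remains is
\[
\int_0^Se^{-\lambda t}G'(t)\,dt=e^{-\lambda S}G(S)+\lambda\int_0^Se^{-\lambda t}G(t)\,dt,
\]
which is $O(h)$ uniformly in $S$. For $\lambda=0$ the difference is at most $L_\ell S\sup|z-y|+|G(S)|$.
\end{proof}

\section{Uniform convergence under inward pointing}

For bounded functions $V,V'$ on $\cO$ set
\[
\Delta(V',V;\delta)=\sup\{V'(x')-V(x):x,x'\in\cO,\ |x'-x|\le\delta\}.
\]
Thus $\omega(\delta)=\Delta(v,v;\delta)$ is the modulus of continuity of $v$. For $\Lambda>0$ define
\[
E_\Lambda(\delta)=\int_0^\infty e^{-\lambda t}\min\{1,\delta e^{\Lambda t}\}\,dt .
\]
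Then $E_\Lambda(A\delta)\le AE_\Lambda(\delta)$ for $A\ge1$, and as $\delta\to0$
\begin{equation}\label{E}
E_\Lambda(\delta)\asymp
\begin{cases}
\delta&\text{if }\lambda>\Lambda,\\
\delta|\log\delta|&\text{if }\lambda=\Lambda,\\
\delta^{\lambda/\Lambda}&\text{if }\lambda<\Lambda.
\end{cases}
\end{equation}

\subsection{General constraints}
One inequality gives both the regularity of $v$ and the error bound. It requires no continuity of $v_h$.

\begin{prp}\label{step}
Assume A0--A4. There are $\tau>0$ and $A>1$, depending only on $f$ and $\Omega$, and $h_0\in(0,1]$, such that for $h\le h_0$, $V\in\{v,v_h,\hat v\}$ and $V'\in\{v,v_h\}$,
\[
\Delta(V',V;h)\le Ch+e^{-\lambda\tau}\Delta(V',V;Ah).
\]
\end{prp}

\begin{proof}
Choose $\tau>0$ and an integer $k$ with
\[
M_f\tau\le\rho,\qquad e^{L_f\tau}\le2,\qquad2M_f(e^{L_f\tau}-1)\le\rho/4,\qquad k\ge4(c_0+1)/\rho .
\]
Put $\theta=kh$, $S=h\lfloor\tau/h\rfloor$ and $A=k(M_f+1)$, and take $h$ so small that $\theta\le\theta_0$. Let $x,x'\in\cO$ with $|x'-x|\le h$, and let $(y,u)$ be an admissible process from $x$ of the type of $V$.

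We build a process of the type of $V'$. First move from $x'$ to $x''$ as in Lemma \ref{push}. By \eqref{pushed},
\[
|x''-x|\le h+2M_f\theta,\qquad|x''-x-\theta f(x,u_x)|\le h+\rho\theta/4 .
\]
Then let $(z,w)$ start from $x''$ and follow $(y,u)$ as in Lemma \ref{track}. For $t\le S$, \eqref{tr1} gives
\[
|z(t)-y(t)-\theta f(x,u_x)|\le(h+\rho\theta/4)+2c_0h+(h+\rho\theta/4)\le\rho\theta .
\]
So $z(t)=y(t)+\theta\xi$ with $\xi\in f(x,u_x)+\rho B$. Since $y(t)\in\cO$ and $|y(t)-x|\le M_f\tau\le\rho$, \eqref{wedge} shows that $z(t)\in\Omega$. Also $|z(t)-y(t)|\le Ah$.

Both weights at time $S$ equal $e^{-\lambda\tau}+O(h)$. Hence \eqref{pushcost}, \eqref{DPP} and \eqref{tr2} yield
\begin{align*}
V'(x')&\le J_S(y,u)+e^{-\lambda\tau}V'(z(S))+Ch\\
&\le J_S(y,u)+\pi(S)V(y(S))+e^{-\lambda\tau}\Delta(V',V;Ah)+Ch,
\end{align*}
where $\pi$ is the weight of $(y,u)$. Take the infimum over $(y,u)$ and use \eqref{DPP}.
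\end{proof}

\begin{teo}\label{main}
Assume A0--A4 and let $\lambda>0$. There are $A>1$ and $\Lambda_0>0$, depending only on $f$ and $\Omega$, such that for small $h$
\[
\sup_{\cO}|v_h-v|\le C\,(h+\omega(Ah))\qquad\text{and}\qquad\omega(h)\le CE_{\Lambda_0}(h).
\]
Thus $v_h\to v$ uniformly on $\cO$ with a positive order. The error is $O(h)$ whenever $v$ is Lipschitz, in particular for $\lambda>\Lambda_0$. Moreover $\hat v=v$.
\end{teo}

\begin{proof}
Let $e_h=\sup|v_h-v|$, which is finite. Both $\Delta(v_h,v;Ah)$ and $\Delta(v,v_h;Ah)$ are at most $e_h+\omega(Ah)$. So Proposition \ref{step} gives
\[
e_h\le Ch+e^{-\lambda\tau}(e_h+\omega(Ah)),
\]
and the first bound follows.

With $V=V'=v$ the step is only a parameter, and the proposition reads $\omega(\delta)\le C\delta+e^{-\lambda\tau}\omega(A\delta)$ for $\delta\le h_0$. Iterate up to the first $n$ with $A^n\delta>h_0$ and use $\omega\le2M_\ell/\lambda$. With $\Lambda_0=\tau^{-1}\log A$ we obtain
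\[
\omega(\delta)\le C\sum_{j=0}^ne^{-\lambda j\tau}\min\{1,A^j\delta\}\le CE_{\Lambda_0}(\delta).
\]

Finally, $\hat v\le v$. By the proposition, $\hat e=\sup(v-\hat v)$ satisfies $\hat e\le Ch+e^{-\lambda\tau}(\hat e+\omega(Ah))$. Letting $h\to0$ gives $\hat e=0$.
\end{proof}

The H\"older continuity of $v$ and the identity $\hat v=v$ are results of a known kind \cite{LT,BFV}. The point of the theorem is that the error of the scheme is controlled by the modulus of $v$ at the scale $h$ itself.

\subsection{Convex constraints}
The constant $\Lambda_0$ depends on the shape of $\Omega$ through $\rho$. For convex $\Omega$ we can replace it by an explicit constant. Let
\[
D_f=\max\{|f(x,u)-f(x,u')|:x\in\cO,\ u,u'\in U\},
\]
and let $\gamma>0$ satisfy the following condition.

\smallskip\noindent
\emph{A5.} $\Omega$ is convex. For all $z\in\partial\Omega$ and $y\in\cO$ with $|y-z|\le\gamma/L_f$, there is $w\in U$ such that $f(y,w)+\gamma B\subset T_{\cO}(z)$.

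\smallskip
For convex $\Omega$ this only quantifies A4. Taking $y=z$ shows that A5 implies A4. Conversely, A5 holds as soon as each cone $T_{\cO}(z)$ contains a ball $f(z,u)+2\gamma B$, and by \eqref{wedge} this is so for $\gamma=\rho/2$. We set
\[
R=\gamma/L_f,\qquad\Lambda=L_f+D_f/R=L_f(1+D_f/\gamma).
\]

The next proof writes a perturbed trajectory as a convex combination of the reference trajectory and an auxiliary point $z$. If the weight of $z$ grows at the rate $\Lambda$, then $z$ can be kept in $\cO$.

\begin{lem}\label{anchor}
Assume A0--A5. If $x,z_0\in\cO$, $|z_0-x|\le R$ and $0<\nu_0<1$, then
\[
v(x+\nu_0(z_0-x))\le v(x)+(L_\ell R+2M_\ell)E_\Lambda(\nu_0).
\]
\end{lem}

\begin{proof}
Let $(\bar y,u)$ be an admissible continuous process from $x$. Put $\nu(t)=\nu_0e^{\Lambda t}$ and define $T$ by $\nu(T)=1$. For a control $w$ to be chosen, let $y$ be the mixed trajectory with control $(u,w,\nu)$ starting at $x+\nu_0(z_0-x)$. Set $\zeta=(y-\bar y)/\nu$ and $z=\bar y+\zeta$, so that
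\[
y=(1-\nu)\bar y+\nu z,\qquad z(0)=z_0 .
\]
Differentiation gives
\begin{align}
\dot\zeta+\Lambda\zeta&=\nu^{-1}[f(y,u)-f(\bar y,u)]+f(y,w)-f(y,u),\label{zeta}\\
\dot z+\Lambda(z-\bar y)&=q:=f(y,w)+(\nu^{-1}-1)[f(y,u)-f(\bar y,u)].\label{zeq}
\end{align}
Note that $|q-f(y,w)|\le(1-\nu)L_f|\zeta|$. We claim that $w$ can be chosen so that
\begin{equation}\label{inv}
z(t)\in\cO\quad\text{and}\quad|\zeta(t)|\le R\qquad(0\le t\le T).
\end{equation}

Suppose that \eqref{inv} holds up to a time $s<T$. Then $y(s)\in\cO$ and $|y(s)-z(s)|\le R$. So there is $w_s\in U$ with $f(y(s),w_s)+\gamma B\subset T_{\cO}(z(s))$. This is A5 if $z(s)\in\partial\Omega$, and it is trivial otherwise. Continue with $w\equiv w_s$. By continuity, for $t>s$ close to $s$ the vector $q(t)$ lies in
\[
Q=f(y(s),w_s)+(1-\nu_0/2)\gamma B .
\]
This is a compact convex subset of $\operatorname{int}T_{\cO}(z(s))$. The open sets in \eqref{cone} increase as their parameter decreases, so $z(s)+\sigma Q\subset\Omega$ for all small $\sigma>0$. Integrating \eqref{zeq} we find
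\[
z(t)=a\,(z(s)+\sigma\bar q)+(1-a)\,\bar x,\qquad a=e^{-\Lambda(t-s)},\quad\sigma=\frac{e^{\Lambda(t-s)}-1}{\Lambda},
\]
where $\bar q\in Q$ and $\bar x\in\cO$ are weighted means of $q$ and $\bar y$ over $[s,t]$. Hence $z(t)\in\cO$, and so $y(t)\in\cO$, for $t$ close to $s$. For almost all such $t$, \eqref{zeta} gives
\[
\frac{d}{dt}|\zeta|\le(L_f-\Lambda)|\zeta|+D_f=\frac{D_f}{R}\,(R-|\zeta|),
\]
so $|\zeta|\le R$ persists.

Thus \eqref{inv} can always be continued beyond $s$. Its two conditions are closed, so Zorn's lemma gives a maximal measurable $w$, which must be defined up to time $T$. This proves the claim.

On $[0,T]$ the process $y$ is admissible, and its running cost differs from $\ell(\bar y,u)$ by at most $(L_\ell R+2M_\ell)\nu$. Continue it admissibly after $T$, where the difference is at most $2M_\ell$. Integrate, take the infimum over $(\bar y,u)$, and use $\hat v=v$.
\end{proof}

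\begin{teo}\label{convex}
Assume A0--A5 and let $\lambda>0$. For small $h$,
\[
\sup_{\cO}|v_h-v|\le CE_\Lambda(h),\qquad\Lambda=L_f(1+D_f/\gamma).
\]
\end{teo}

\begin{proof}
By Theorem \ref{main} it is enough to prove $\omega(\delta)\le CE_\Lambda(\delta)$ for small $\delta$. Let $x,x'\in\cO$ with $|x'-x|\le\delta$. Apply Lemma \ref{push} in continuous time with $\theta=2\delta/\rho$. By \eqref{pushed}, $x''=x+\theta\xi$ with $|\xi-f(x,u_x)|\le\rho/2+\rho/4$.

Put $t_0=\min\{\rho,R/(M_f+\rho)\}$ and $z_0=x+t_0\xi$. Then $z_0\in\Omega$ by \eqref{wedge}, $|z_0-x|\le R$, and $x''=x+(\theta/t_0)(z_0-x)$. By \eqref{pushcost} and Lemma \ref{anchor},
\[
v(x')\le v(x)+2M_\ell\theta+CE_\Lambda(\theta/t_0)\le v(x)+CE_\Lambda(\delta).\qedhere
\]
\end{proof}

\section{Convergence without inward pointing}

Without A4 the scheme may fail to converge, even on a rectangle (Remark \ref{fail}). We show that this is exceptional within a family of constraints. Let $\varphi:\R^d\to\R$ be Lipschitz, with $\varphi(x)\to+\infty$ as $|x|\to\infty$, and set
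\[
\Omega_r=\{x:\varphi(x)<r\}.
\]
Every bounded open set has this form, with $r=0$ and $\varphi$ its signed distance function. Write $v^r$ and $v_h^r$ for the value functions on $\Omega_r$.

We call the level $r$ \emph{viable} if $\Omega_r\ne\emptyset$ and $v^r$, and $v_h^r$ for all small $h$, are finite on $\Omega_r$. In other words, admissible processes start from every point of $\Omega_r$. All levels with $\Omega_r\neq\emptyset$ are viable if some control gives $f\equiv0$. This is the case for optimal stopping problems as formulated in \cite[Remark 3.1]{AFS}.

\begin{teo}\label{generic}
Assume A1--A3, let $\lambda>0$, and put $\alpha=\lambda/(\lambda+L_f)$.
\begin{enumerate}
\item[(i)] For each $x\in\R^d$ and each viable $r>\varphi(x)$ outside a Lebesgue null set depending on $x$,
\[
|v_h^r(x)-v^r(x)|=O(h^\alpha).
\]
\item[(ii)] For each viable $r$ outside a null set, this estimate holds for almost every $x\in\Omega_r$, and $\|v_h^r-v^r\|_{L^1(\Omega_r)}=O(h^\alpha)$.
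\item[(iii)] For each viable $r$ outside a countable set, $v_h^r\to v^r$ almost everywhere in $\Omega_r$.
\end{enumerate}
The implied constants depend on $r$ and, in the pointwise estimates, on $x$.
\end{teo}

\begin{proof}
After rescaling, $\varphi$ is $1$-Lipschitz. It is enough to fix an integer $\bar r$ and treat $r<\bar r-1$. Let $K=\{\varphi\le\bar r\}$. Adding a constant to $\ell$ shifts $v^r$ and $v^r_h$ by the same amount, so we may assume $-M_\ell\le\ell\le0$ on $K\times U$.

For $s<\bar r$, let $W(s,x)$ be the infimum of $0$ and of the costs $J_S(y,u)$, taken over all $S\ge0$ and all continuous processes from $x$ with $y([0,S])\subset\Omega_s$. The function $W$ is bounded and nonincreasing in $s$. It is upper semicontinuous in $(s,x)$, because the constraint is open and the costs are continuous in $x$.

Let $r$ be viable and $x\in\Omega_r$. A process that stays in $\Omega_r$ for a finite time can be continued admissibly, at a nonpositive cost. Since also $\overline{\Omega_r}\subset\Omega_s$ for $s>r$, we have
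\begin{equation}\label{sw1}
W(s,x)\le v^r(x)\le W(r,x)\qquad(r<s<\bar r).
\end{equation}
Put $\delta=h^\alpha$ and $T=(\lambda+L_f)^{-1}|\log h|$, so that
\[
he^{L_fT}=e^{-\lambda T}=\delta\ge h .
\]
We claim that for small $h$, with $C$ independent of $x$,
\begin{equation}\label{sw2}
W(r+c_0\delta,x)-C\delta\le v_h^r(x)\le W(r-c_0\delta,x)+C\delta .
\end{equation}

For the first inequality, take an admissible discrete process from $x$. Truncating it at $S=h\lfloor T/h\rfloor$ changes its cost by at most $C\delta$. Lemma \ref{track} with $x'=x$ gives a continuous process that stays within $c_0\delta$ of it on $[0,S]$, and hence in $\Omega_{r+c_0\delta}$. The two costs on $[0,S]$ differ by at most $C\delta$.

For the second inequality, take a continuous process from $x$ that stays in $\Omega_{r-c_0\delta}$ on $[0,S']$. Truncating it at $S=h\lfloor\min\{S',T\}/h\rfloor$ changes its cost by at most $C\delta$. Lemma \ref{track} gives a discrete process in $\Omega_r$ on $[0,S]$ whose cost differs by at most $C\delta$. We continue it admissibly, at a nonpositive cost. Since also $v_h^r\le0$, the claim follows.

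Combining \eqref{sw1} and \eqref{sw2},
\begin{equation}\label{sw3}
|v_h^r(x)-v^r(x)|\le W(r-c_0\delta,x)-W(r+c_0\delta,x)+C\delta .
\end{equation}
The monotone function $W(\cdot,x)$ has a finite derivative almost everywhere, which proves (i).

The function $\Phi(s)=\int_KW(s,x)\,dx$ is monotone too, so it is continuous outside a countable set. If it is continuous at $r$, then $W(\cdot,x)$ is continuous at $r$ for almost every $x$, and \eqref{sw3} proves (iii).

For such $r$ we have $v^r=W(r,\cdot)$ almost everywhere, so $v^r$ is measurable. So is $v_h^r$: as the infimum of the costs of finite admissible sequences, it is upper semicontinuous on $\Omega_r$. Integrating \eqref{sw3} gives the $L^1$ bound wherever $\Phi$ is differentiable. Finally, consider the Borel set of pairs $(r,x)$ at which
\[
\limsup_{j\to\infty}\,2^j\big[W(r-2^{-j},x)-W(r+2^{-j},x)\big]=\infty .
\]
Its section at each $x$ is null. By Fubini's theorem, its section at almost every $r$ is null. Outside this set the right side of \eqref{sw3} is $O(\delta)$, by monotonicity. This proves (ii).
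\end{proof}

\section{The finite horizon problem and the tree structure algorithm}

On a finite horizon the same argument gives order one, needs no viability, and allows for pruning. Let $U$ be finite, let $g$ be Lipschitz, and fix $T>0$ and $x\in\R^d$. In this section $v^r(x)$ is the infimum of
\[
\int_0^T\ell(y,u)\,dt+g(y(T))
\]
over trajectories from $x$ that stay in $\overline{\Omega_r}$. It is $+\infty$ if there are none.

The tree of \cite{AFS} is built with step $h=T/N$ from the root $\mathcal T^0=\{x\}$. For $\zeta\in\mathcal T^n$ and $u\in U$, the branch is cut if $\zeta+hf(\zeta,u)\notin\Omega_r$. Otherwise $\zeta$ is joined to a node of $\mathcal T^{n+1}\subset\Omega_r$ that lies within $\varepsilon_{\mathcal T}$ of that point. Any merging rule with this property is allowed. The algorithm returns the minimum $V_h^r(x)$ of $h\sum_{n<N}\ell(\zeta_n,u_n)+g(\zeta_N)$ over paths of length $N$, or $+\infty$ if there are none.

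\begin{teo}\label{tree}
Assume A1--A3 and $\varepsilon_{\mathcal T}\le h^2$. For almost every $r>\varphi(x)$, either $v^r(x)$ is finite and $|V_h^r(x)-v^r(x)|=O(h)$, or $v^r(x)=V_h^r(x)=+\infty$ for all small $h$.
\end{teo}

\begin{proof}
All continuous and discrete trajectories from $x$ stay in a fixed compact set on $[0,T]$. Let $\zeta_n$ be a path in the tree and $y_n$ the Euler trajectory with the same controls. Then
\[
|\zeta_{n+1}-y_{n+1}|\le(1+L_fh)|\zeta_n-y_n|+h^2 .
\]
So $\zeta_{n+1}$ and $\zeta_n+hf(\zeta_n,u_n)$ are within $he^{L_fT}/L_f$ of $y_{n+1}$.

We combine this with Lemma \ref{track} for $\lambda=0$ and $S=T$, and take $C$ large. A path of length $N$ then yields a continuous trajectory in $\Omega_{r+Ch}$. Conversely, a continuous trajectory in $\overline{\Omega_{r-Ch}}$ yields a sequence of controls whose branch, by induction on $n$, is never cut. In both cases the cost changes by at most $Ch$. Hence
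\[
v^{r+Ch}(x)-Ch\le V_h^r(x)\le v^{r-Ch}(x)+Ch .
\]
The map $r\mapsto v^r(x)$ is nonincreasing. It is infinite below some level $r_*$ and finite above it. The conclusion holds for all $r<r_*$, and at every $r>r_*$ where this map is differentiable.
\end{proof}

\section{Examples}

Both examples are planar and have finitely many controls. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$.

\subsection{Example 1: the order for a convex constraint}

\begin{prp}\label{ex1}
Let $L,\lambda>0$ and $D>\gamma>0$. In each of the following cases there is a problem on a square, with two controls, that satisfies A0--A5 with $L_f=L$ and the given $\gamma$, and has the stated properties for small $h$.
\begin{enumerate}
\item[(a)] For the maximum norm: $D_f=D$ and $\sup|v_h-v|\ge cE_{L(1+D/\gamma)}(h)$.
\item[(b)] For the Euclidean norm: $D\le D_f\le D+2\gamma$ and $\sup|v_h-v|\ge cE_{LD/\gamma}(h)$.
\end{enumerate}
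\end{prp}

\begin{proof}
Let $\kappa=1$ in case (a) and $\kappa=0$ in case (b), and put $\Lambda_*=L(\kappa+D/\gamma)$. Define
\[
\mu=\min\{\gamma,D-\gamma\},\qquad\sigma(t)=\min\{Lt^+,\mu\},\qquad p(t)=(Lt-\gamma)^+ .
\]
Take $\Omega=(0,(D+3\gamma)/L)^2$, $U=\{0,1\}$, $\ell(x,u)=\sigma(x_1)$ and
\begin{align*}
f(x,1)&=\big(D-p(x_1),\ \gamma-p(x_2)\big),\\
f(x,0)&=\big(\kappa\sigma(x_1)-p(x_1),\ -\max\{\sigma(x_1),p(x_2)\}\big).
\end{align*}

\emph{The assumptions.} The slopes of $\sigma$ and $p$ are $0$ or $L$, and $\sigma'p'=0$. So the Jacobian of these piecewise affine fields has norm at most $L$ in both cases. The first component of $f(x,1)-f(x,0)$ is $D-\kappa\sigma(x_1)$ and the second lies in $[\gamma,\gamma+\mu]$. This gives the statements on $D_f$. Within distance $\gamma/L$ of the side $x_i=0$ we have $f_i(\cdot,1)\ge\gamma$. Within that distance of the opposite side, $f_i(\cdot,1)\le-\gamma$. So A5 holds with $w=1$.

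\emph{The lower bound.} Since $f(0,0)=0$ and $\ell\ge0$, we have $v(0)=0$. Let $y_n=(a_n,b_n)$ be an admissible discrete trajectory from the origin. Then $u_0=1$ and $a_1=Dh$. Let $N\le\infty$ be the first index with $La_N\ge\mu$, and put $\psi_n=a_n-(D/\gamma)b_n$.

By induction, for $n<N$ we have $\psi_n\ge0$, hence $b_n\le a_n$ and $p(a_n)=p(b_n)=0$, and
\[
\psi_{n+1}=\psi_n\ \text{ if }u_n=1,\qquad\psi_{n+1}=\psi_n+\Lambda_*ha_n\ \text{ if }u_n=0 .
\]
Moreover $a_n\ge\max\{\psi_n,Dh\}$ for $1\le n\le N$, because $b_n\ge0$ and $a_n$ does not decrease in this range. So $\psi_n\ge Dh$ after $\lceil1/(\Lambda_*h)\rceil$ steps with $u=0$, and each further such step multiplies $\psi_n$ by at least $1+\Lambda_*h$. A step with $u=1$ raises $a_n$ by $Dh$, so there are at most $1+\mu/(LDh)$ of these before $N$. Therefore
\[
a_n\ge ch(1+\Lambda_*h)^n\qquad(1\le n\le N).
\]

For $Lh\le1$ the map $t\mapsto t-hp(t)$ is nondecreasing and fixes $\mu/L$. Since $a_{n+1}\ge a_n-hp(a_n)$, we get $La_n\ge\mu$ for all $n\ge N$. Consequently
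\[
v_h(0)\ge ch\sum_{n\ge1}\beta^n\min\{1,h(1+\Lambda_*h)^n\}\ge c\int_0^{|\log h|/\Lambda_*}he^{(\Lambda_*-\lambda)t}\,dt .
\]
Here we used $\beta^n\asymp e^{-\lambda nh}$ and $(1+\Lambda_*h)^n\asymp e^{\Lambda_*nh}$ for $nh=O(|\log h|)$. By \eqref{E} the last integral is comparable to $E_{\Lambda_*}(h)$.
\end{proof}

\begin{rmk}
By (a), all three regimes of Theorem \ref{convex} are attained. In (b) the exponent $LD/\gamma$ is within $3L_f$ of $\Lambda$.

With $L<\lambda<LD/\gamma$, case (b) satisfies all hypotheses of \cite{AFS}, and the order is at most $\lambda\gamma/(LD)$, which can be arbitrarily small. By Theorem \ref{main}, $v$ is then not Lipschitz. So the $h$-independent Lipschitz bound for $v_h$ stated in \cite[Theorem 2.2]{AFS}, on which the convergence proof there relies, does not hold under those hypotheses. We have not used it, and the convergence statement itself is confirmed by Theorem \ref{main}.
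\end{rmk}

\subsection{Example 2: the order without inward pointing}

\begin{prp}\label{ex2}
Let $L,\lambda>0$ and $\alpha=\lambda/(\lambda+L)$. There are a planar problem with three controls and $L_f=L$ (in the Euclidean or the maximum norm), a convex function $\varphi$ as in Section 4, and a point $x$ with the following property. Every level $r>2+L/2$ is viable, exceeds $\varphi(x)$, and satisfies
\[
\liminf_{h\to0}h^{-\alpha}\big(v_h^r(x)-v^r(x)\big)>0 .
\]
\end{prp}

\begin{proof}
Denote the state by $(a,s)$. Take $\varphi=|a|+|s|$, $x=(-1,-L/2)$, $U=\{0,1,2\}$ and
\begin{gather*}
f(a,s,0)=0,\qquad f(a,s,1)=\big(1,\ La^-+L\min\{a^+,s^+\}\big),\\
f(a,s,2)=\big(0,\ L\min\{a^+,s^+\}\big),\qquad\ell(a,s,u)=-a+\mathbf 1_{\{u=0\}} .
\end{gather*}
These fields are $L$-Lipschitz, and the control $0$ makes all positive levels viable.

Every admissible trajectory from $x$ has $a(t)\le a^*(t):=\min\{t-1,r\}$. Equality is obtained by using $u=1$ until time $r+1$ and $u=2$ afterwards. This trajectory has $s(t)=-\frac L2((1-t)^+)^2$ and stays in $\overline{\Omega_r}$. Hence $v^r(x)=-\int_0^\infty e^{-\lambda t}a^*(t)\,dt$.

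Along an admissible discrete process, $a_n$ and $s_n$ are nondecreasing and $a_n\le a^*(nh)$. By \eqref{weights} its cost is at least $v^r(x)+\Sigma-Ch$, where
\[
\Sigma=h\sum_{n\ge0}\beta^n\big[a^*(nh)-a_n+\mathbf 1_{\{u_n=0\}}\big]
\]
has nonnegative terms. The control $1$ is applied exactly once at each of the values $a=-1+jh$ that are passed. Since the trapezoidal rule overestimates the integral of a convex function,
\begin{equation}\label{seed}
a_n\ge0\quad\Longrightarrow\quad s_n\ge-\frac L2+Lh\sum_{j\ge0}(1-jh)^+\ge\frac{Lh}2 .
\end{equation}

Let $\delta=h^\alpha$, $T=|\log h|/(\lambda+L)$, $N=\lfloor T/h\rfloor$ and $n_1=\lceil3/h\rceil$, with $h$ so small that $T>r+5$. As $\alpha<1$, it is enough to prove $\Sigma\ge c\delta$. There are three cases.

If $u_n=0$ for more than $1/h$ indices $n<N$, then $\Sigma\ge\beta^N\ge c\delta$.

If $a_{n_1}<1$, the terms with $5/2\le nh\le3$ give $\Sigma\ge c$.

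Otherwise $s_{n_1}\ge Lh/2$ by \eqref{seed}. Each later step with $u_n\neq0$ adds at least $Lh\min\{1,s_n\}$ to $s_n$, and at most $1/h$ steps before $N$ have $u_n=0$. Thus
\[
s_N\ge\min\Big\{1,\frac{Lh}2(1+Lh)^{N-n_1-1/h}\Big\}\ge che^{LT}=c\delta .
\]
The constraint at step $N$ forces $a_n\le a_N<r-c\delta$ for all $n\le N$. The terms with $r+1\le nh\le r+2$ now give $\Sigma\ge c\delta$.
\end{proof}

\begin{rmk}\label{fail}
Exceptional levels cannot be avoided in Theorem \ref{generic}(i). Take the same $f$, $\ell$ and $x$ on the rectangle $\Omega=(-2,2)\times(-L,0)$, which is viable. The optimal trajectory above, with $r=2$, stays in $\cO$. By \eqref{seed}, no admissible discrete trajectory reaches $a\ge0$. Hence
\[
\liminf_{h\to0}v_h(x)\ge-\int_0^\infty e^{-\lambda t}\min\{t-1,0\}\,dt>v(x).
\]
\end{rmk}

\section{Conclusions}

Under inward pointing, the time-discrete scheme converges uniformly with a positive order for every discount, whether or not the constraint is convex. For convex constraints the order is governed by $L_f(1+D_f/\gamma)$ rather than by $L_f$. Without inward pointing, the order $\lambda/(\lambda+L_f)$ holds at almost every viable level, and it cannot be improved at a given initial point.

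Some questions remain open. For the Euclidean norm we have located the worst-case threshold only up to $3L_f$. For nonconvex domains we do not claim that $\Lambda_0$ is optimal. We also do not know whether the $L^1$ bound in Theorem \ref{generic}(ii) is sharp.

\begin{thebibliography}{99}

\bibitem{AL} M. Akian, S. Liu, \emph{Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem}, arXiv:2407.06969.

\bibitem{AFS} A. Alla, M. Falcone, L. Saluzzi, \emph{A tree structure algorithm for optimal control problems with state constraints}, arXiv:2009.12384.

\bibitem{AM} A. Alla, F. Mayer, \emph{Linear error bounds for HJB equations in finite horizon control problems}, arXiv:2602.15215.

\bibitem{BCL} R. Baier, I. A. Chahma, F. Lempio, \emph{Stability and convergence of Euler's method for state-constrained differential inclusions}, SIAM J. Optim. 18 (2007), 1004--1026.

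\bibitem{BG} I. B\'ar\'any, V. S. Grinberg, \emph{On some combinatorial questions in finite-dimensional spaces}, Linear Algebra Appl. 41 (1981), 1--9.

\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BF} V. Basco, H. Frankowska, \emph{Lipschitz continuity of the value function for the infinite horizon optimal control problem under state constraints}, in Trends in Control Theory and Partial Differential Equations, Springer, 2019.

\bibitem{BFV} P. Bettiol, H. Frankowska, R. Vinter, \emph{$L^\infty$ estimates on trajectories confined to a closed subset}, J. Differential Equations 252 (2012), 1912--1933.

\bibitem{CF} F. Camilli, M. Falcone, \emph{Approximation of optimal control problems with state constraints: estimates and applications}, IMA Vol. Math. Appl. 78, Springer, 1996, 23--57.

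\bibitem{CDI} I. Capuzzo Dolcetta, H. Ishii, \emph{Approximate solutions of the Bellman equation of deterministic control theory}, Appl. Math. Optim. 11 (1984), 161--181.

\bibitem{CQS} P. Cardaliaguet, M. Quincampoix, P. Saint-Pierre, \emph{Numerical schemes for discontinuous value functions of optimal control}, Set-Valued Anal. 8 (2000), 111--126.

\bibitem{Cl} F. H. Clarke, \emph{A new approach to Lagrange multipliers}, Math. Oper. Res. 1 (1976), 165--174.

\bibitem{dFN} J. de Frutos, J. Novo, \emph{Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach}, arXiv:2111.07371.

\bibitem{DH} A. L. Dontchev, W. W. Hager, \emph{The Euler approximation in state constrained optimal control}, Math. Comp. 70 (2001), 173--203.

\bibitem{IK} H. Ishii, S. Koike, \emph{A new formulation of state constraint problems for first-order PDEs}, SIAM J. Control Optim. 34 (1996), 554--571.

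\bibitem{KJK} Y. Kim, J. Jang, Y. Kim, \emph{Penalty-uniform localization for state-constrained policy iteration}, arXiv:2609.16829.

\bibitem{LT} P. Loreti, M. E. Tessitore, \emph{Approximation and regularity results on constrained viscosity solutions of Hamilton--Jacobi--Bellman equations}, J. Math. Systems Estim. Control 4 (1994), 467--483.

\bibitem{Ri} J. Rieger, \emph{The Euler scheme for state constrained ordinary differential inclusions}, arXiv:1506.01912.

\bibitem{SAF} L. Saluzzi, A. Alla, M. Falcone, \emph{Error estimates for a tree structure algorithm solving finite horizon control problems}, arXiv:1812.11194.

\bibitem{Sa} M. Sandberg, \emph{Convergence of the forward Euler method for nonconvex differential inclusions}, SIAM J. Numer. Anal. 47 (2008), 308--320.

\bibitem{So} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.

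\end{thebibliography}

\end{document}
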